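\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\dist}{{\rm dist}}

\def\qed{{\hfill{\vrule height5pt width3pt depth0pt}\medskip}}

\begin{document}
\begin{center}
{\Large \bf Chaos in a polynomial ODE can be robust \\ without being provably robust}

\vskip 0.5cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
From a Turing machine we construct a polynomial vector field on $\R^{55}$ with integer coefficients. If the machine does not halt, then the ODE has symbolic dynamics in a compact set, which survives every perturbation of size at most $1$ that is measurable in time and continuous in the initial condition. If the machine halts, then an arbitrarily small constant perturbation removes all bounded solutions. Hence, if ZFC is consistent, there is a robustly chaotic polynomial ODE for which ZFC cannot prove even that bounded solutions persist under small constant perturbations.
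\end{abstract}

\section{Introduction}

This paper concerns the limits of computer assisted proofs for perturbations of ODEs. We consider the equation
\begin{equation}
  X'(t)=f(X(t))+y(t), \qquad y(t)\in[-\epsilon,\epsilon]^n, \label{eq:main}
\end{equation}
where $f:\R^n\to\R^n$ is polynomial and $y$ is measurable.

Kapela and Zgliczy\'nski \cite{KZ} showed that a measurable $y$ can do more than a constant one, and gave a Lohner-type algorithm which encloses all solutions of (\ref{eq:main}). A main purpose of such enclosures is to prove existence theorems. Combined with a topological tool, such as covering relations, they give periodic orbits or symbolic dynamics for equations which fit into (\ref{eq:main}). This covers non-autonomous ODEs \cite{CZ}, equations with small delays \cite{WZ} and the dominating modes of dissipative PDEs \cite{Z}.

A proof of this kind can succeed only if the dynamics survives all small perturbations. It is natural to ask whether this condition is also sufficient, perhaps with better enclosures and better topological tools. For two other basic problems it is. A robust zero of a system of $n$ equations in $n$ unknowns can always be verified \cite{FRZ}. Robust safety, the statement that no solution reaches a given set, has a certificate under suitable boundedness assumptions \cite{Ra,PQ}.

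We show that for chaos the answer is negative, whatever method is used. We call $f$ \emph{$\epsilon$-robustly chaotic} if, for every perturbation of size $\epsilon$, every sequence of two symbols is realized on a Poincar\'e section by a solution staying in a fixed compact set. The perturbation may depend continuously on the initial condition. The precise definition is in Section~\ref{sec:def}.

\begin{theorem}\label{thm:main}
There is an algorithm which assigns to each Turing machine $M$ a polynomial vector field $f_M$ on $\R^{55}$ with integer coefficients, such that
\begin{itemize}
\item[(a)] if $M$ does not halt, then $f_M$ is $1$-robustly chaotic;
\item[(b)] if $M$ halts, then there is $c\in\R^{55}$ such that for every $\delta>0$ the equation $X'=f_M(X)+\delta c$ has no bounded solution.
\end{itemize}
\end{theorem}

Consider the following very weak form of persistence.
\begin{itemize}
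\item[(B)] There is $\epsilon>0$ such that for every constant $c\in[-\epsilon,\epsilon]^n$ the equation $X'=f(X)+c$ has a bounded solution.
\end{itemize}
Any proof of chaos for (\ref{eq:main}), with any $\epsilon>0$, establishes (B). So does any proof of chaos for the unperturbed ODE which remains valid when the constant terms of $f$ are replaced by small intervals.

\begin{theorem}\label{thm:godel}
Let $\mathsf{T}$ be a consistent, recursively axiomatized theory containing ZFC. There is a $1$-robustly chaotic polynomial vector field $f$ on $\R^{55}$ with integer coefficients, such that $\mathsf{T}$ proves neither of the following true statements:
\begin{itemize}
\item[(i)] $f$ has property (B);
\item[(ii)] the equation
\begin{equation}
  X_i'=f_i(X)+\tfrac12\sin\sqrt{n_i t},\qquad i=1,\dots,55, \label{eq:forced}
\end{equation}
where $n_i$ is the $i$-th prime, has a bounded solution.
\end{itemize}
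\end{theorem}

Thus (\ref{eq:forced}) is a single non-autonomous ODE which is chaotic and stays chaotic under further perturbations of size $1/2$, while not even one bounded solution can be proved to exist.

Many exact properties of dynamical systems are undecidable, including chaos in certain classes of systems \cite{CD,Mo} and Lyapunov stability for polynomial vector fields \cite{Ko}. Gra\c{c}a and Zhong \cite{GZ} obtained basins of attraction which remain non-computable under perturbations, by simulating a machine in an unbounded phase space. In a compact set noise ruins such simulations, and reachability is decidable for robust systems \cite{AB,Bl}. In Theorem~\ref{thm:main}(a) everything happens in a compact set with noise of a fixed size, and no trajectory simulates $M$.

The closest earlier results concern equations rather than dynamics. Franek and Kr\v{c}\'al \cite{FK} proved that solvability of underdetermined piecewise linear systems under all perturbations of a given size is undecidable. It was deduced in \cite{FRZ} that no algorithm which sees the functions only through interval evaluations decides all robust systems of equations and inequalities. There the functions may be modified arbitrarily. Here the proof may use the exact formula for $f$, and only the constant terms are uncertain.

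Our proof uses three classical ideas: Novikov's theorem that spheres cannot be recognized \cite{VKF}, in the algebraic setting used by Nabutovsky \cite{Na}; the Wa\.zewski retract method \cite{Wa,Co}; and Boshernitzan's way of obtaining universal formulae from Kronecker's theorem \cite{Bo}. There are two new elements. The first is a family of cubic forms over a homology sphere, whose critical set can be removed exactly when the sphere is simply connected, the obstruction surviving multiplication by a horseshoe. The second is a polynomial system with finitely many parameters which performs the removal, however complicated it may be.

The paper is organized as follows. In Section~\ref{sec:def} we define robust chaos and in Section~\ref{sec:spheres} we collect facts about homology spheres. The cubic forms are studied in Section~\ref{sec:cubic} and the system with parameters in Section~\ref{sec:remove}. In Section~\ref{sec:field} we write down the vector field and in Section~\ref{sec:proof} we prove Theorem~\ref{thm:main}. Theorem~\ref{thm:godel} is proved in the last section.

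\subsection{Basic notation}
By $|\cdot|$ we denote the Euclidean norm and by $\|\cdot\|$ the maximum norm. We set $\T=\R/2\pi\mathbb{Z}$, $I=[-1,1]$, $(\xi_1,\xi_2)^\perp=(-\xi_2,\xi_1)$, and $v^{\pm}=\max(\pm v,0)$ for $v\in\R$. A \emph{bounded solution} is one defined and bounded on $[0,\infty)$. An \emph{invariant set} is a nonempty union of orbits defined for all $t\in\R$. Turing machines are run on the empty input.

We use Kronecker's theorem in the following form: if the coordinates of $v\in\R^k$ are linearly independent over $\mathbb{Q}$, then $\{tv \,|\, t\geq t_0\}$ is dense in $\T^k$ for every $t_0$. We also use Tarski's decision procedure for first order sentences about real numbers, and the effective triangulation of compact semialgebraic sets \cite{BPR}.

\subsection{Warning}
We do not claim that chaos in the \emph{unperturbed} autonomous equation is unprovable. For every $M$ the field $f_M$ has a horseshoe on an invariant algebraic set, which can be read off from the formulas. What cannot be proved is that anything remains after a perturbation. The fields $f_M$ are degenerate, their degree depends on $M$, and we did not try to minimize the dimension. Nothing is claimed about generic or low-dimensional systems.

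\section{Perturbations of ODEs, the notion of robust chaos}
\label{sec:def}

\begin{definition}\label{def:pert}
A \emph{perturbation of size $\epsilon$} is a family of measurable functions $y_{X_0}:[0,\infty)\to[-\epsilon,\epsilon]^n$, $X_0\in\R^n$, such that the map $X_0\mapsto y_{X_0}$ is continuous into $L^1([0,T])$ for every $T>0$. Its \emph{trajectories} are the absolutely continuous solutions of
\[
  X'(t)=f(X(t))+y_{X_0}(t), \qquad X(0)=X_0 .
\]
\end{definition}

By Gronwall's inequality trajectories depend continuously on $X_0$, uniformly on compact intervals of existence.

\begin{definition}\label{def:chaos}
A vector field $f$ is \emph{$\epsilon$-robustly chaotic} if there are a compact set $K$, a half-hyperplane $\Theta$, disjoint compact sets $K_{-1},K_{1}\subset K\cap\Theta$ and numbers $0<T_1<T_2$ with the following properties.
\begin{itemize}
\item All vectors in $f(X)+[-\epsilon,\epsilon]^n$, $X\in K\cap\Theta$, point strictly to the same side of $\Theta$.
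\item For every perturbation of size $\epsilon$ and every $\sigma=(\sigma_0,\sigma_1,\dots)\in\{-1,1\}^{\mathbb{N}}$ some trajectory stays in $K$ for all $t\geq0$ and meets $\Theta$ exactly at times $0=t_0<t_1<\dots$, where
\[
  X(t_j)\in K_{\sigma_j}, \qquad T_1\leq t_{j+1}-t_j\leq T_2, \qquad j=0,1,\dots
\]
\end{itemize}
\end{definition}

Equation (\ref{eq:main}) is the case when $y_{X_0}$ does not depend on $X_0$. The definition also covers $X'=f(X)+v(t,X)$, where $\|v\|\leq\epsilon$ and $v$ is measurable in $t$ and uniformly Lipschitz in $X$. Indeed, cut off $f$ outside $K$, let $\tilde X$ be the solution of the resulting equation starting at $X_0$, and put $y_{X_0}(t)=v(t,\tilde X(t))$. A trajectory which stays in $K$ coincides with $\tilde X$.

\section{Basic facts on homology spheres}
\label{sec:spheres}

In this section homology has integer coefficients. We need the following known results.
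\begin{itemize}
\item[(F1)] (Novikov \cite{VKF}, see also \cite{CL,Na}.) There is an algorithm which assigns to $M$ a finite presentation of a group $\Gamma_M$ with $H_1(\Gamma_M)=H_2(\Gamma_M)=0$, which is trivial iff $M$ halts.
\item[(F2)] (\cite[\S 9]{Mi}.) A smooth homotopy sphere of dimension $5$ or $6$ is diffeomorphic to the standard sphere.
\item[(F3)] (Kervaire \cite[Theorems 1 and 3]{Ke}, combined with (F2).) Every finitely presented group with $H_1=H_2=0$ is the fundamental group of a smooth homology $5$-sphere. Every smooth homology $5$-sphere bounds a compact contractible smooth manifold.
\end{itemize}

The next lemma is a form of Novikov's theorem (compare \cite{Na}). We include the derivation for completeness.

\begin{lemma}\label{lem:Z}
Given $M$, one can compute a polynomial $Q$ and an affine function $h$ on $\R^6$, both with rational coefficients, such that
\begin{itemize}
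\item[(Z1)] $Z=\{Q=0\}$ is compact and connected, and $\nabla Q\neq0$ on $Z$;
\item[(Z2)] if $M$ halts, then $Z$ is diffeomorphic to $S^5$, and otherwise $\pi_1(Z)\neq1$;
\item[(Z3)] $h|_Z$ has exactly two critical points with $|h|\geq2$: a nondegenerate minimum with $h<-2$ and a nondegenerate maximum with $h>2$.
\end{itemize}
\end{lemma}
\textbf{Proof:} By (F3) some homology $5$-sphere with the group $\Gamma_M$ bounds a contractible manifold. The double of that manifold is a homotopy $6$-sphere, so by (F2) our homology sphere embeds in $\R^6$. It is the regular zero set of a smooth function equal to $1$ for $|x|\geq R$, where $R$ is an integer. Approximate this function in $C^1$ on $\{|x|\leq3R\}$ by a rational polynomial and add a high power of $|x|^2/(4R^2)$. We obtain $Q$ satisfying (Z1), such that $Z$ is a homology sphere and $\pi_1(Z)\cong\Gamma_M$.

Such a $Q$ can be found by a search. For each rational polynomial we can decide (Z1), triangulate $Z$, and compute its homology and a presentation of $\pi_1(Z)$. For all homology spheres so obtained we look, in parallel, for Tietze transformations leading to the presentation of $\Gamma_M$. The search terminates, and (Z2) follows from (F1) and (F2).

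Almost every linear function is a Morse function on $Z$. Almost every one attains its maximum and its minimum only once, because the support function of $Z$ is differentiable almost everywhere. Having a unique nondegenerate maximum and minimum is an open condition, so it holds for some rational linear function. Its extreme values are isolated among the critical values, hence a rational affine change of scale gives (Z3). Since (Z3) is decidable, $h$ can be found by a search as well.
\qed

By (Z3) the sets $D_-=Z\cap\{h\leq-2\}$ and $D_+=Z\cap\{h\geq2\}$ are smooth closed discs.

\section{A family of cubic forms}
\label{sec:cubic}

We write $z=(x,w)\in\R^6\times\R^2$ and $\cZ=Z\times\R^2$. The construction is based on the polynomial
\begin{equation}
  V(x,w)=w_1^3-3w_1w_2^2-h(x)w_2^3 .
\end{equation}
Differentials and critical points refer to restrictions to $\cZ$, while $\nabla$ is the gradient in the ambient space.

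\begin{lemma}\label{lem:crit}
Let $\alpha\in\R$ and let $\tilde h:Z\to\R$ be smooth. Assume that either $\alpha<0$, or $\alpha\geq0$ and $\pm2\alpha^{3/2}$ are regular values of $\tilde h$. Then
\[
  V_{\alpha,\tilde h}=w_1^3-3\alpha w_1w_2^2-\tilde h(x)w_2^3
\]
has no critical points with $w\neq0$. In particular this holds for $V=V_{1,h}$.
\end{lemma}
\textbf{Proof:} If $w_2=0$, then the derivative in $w_1$ equals $3w_1^2\neq0$. If $w_2\neq0$, then in coordinates $(x,m,w_2)$ with $m=w_1/w_2$ the function is $w_2^3(m^3-3\alpha m-\tilde h(x))$. At a critical point $m^2=\alpha$, $\tilde h(x)=-2m^3$ and $d\tilde h(x)=0$, which is excluded.
\qed

\subsection{Estimates for the gradient flow}

We set
\begin{eqnarray*}
 \Pi(x)&=&|\nabla Q|^2\,{\rm Id}-\nabla Q\,\nabla Q^T, \\
 F_0(z)&=&\left(\Pi(x)\nabla_xV,\ |w|^2\nabla_wV\right),\\
 \ell_\pm(z)&=&|w|^3\pm V(z), \qquad \ell=\max(\ell_+,\ell_-)=|w|^3+|V| .
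\end{eqnarray*}
The range of $\Pi(x)$ is orthogonal to $\nabla Q(x)$ for every $x\in\R^6$. For $x\in Z$ the matrix $\Pi(x)$ is a positive multiple of the orthogonal projection onto $T_xZ$.

\begin{lemma}\label{lem:ell}
There is $c_0>0$ such that on $\cZ$
\[
  d\ell_+(F_0)\geq c_0|w|^6 \quad\mbox{if } V\geq0, \qquad
  d\ell_-(F_0)\leq -c_0|w|^6 \quad\mbox{if } V\leq0,
\]
and $|dV|\geq c_0|w|^2$ if $|w|\geq1$.
\end{lemma}
\textbf{Proof:} The function $dV(F_0)=\Pi\nabla_xV\cdot\nabla_xV+|w|^2|\nabla_wV|^2$ is homogeneous of degree $6$ in $w$. By Lemma~\ref{lem:crit} it is positive for $w\neq0$, so it is at least $c_0|w|^6$. By Euler's identity the derivative of $|w|^3$ along $F_0$ is $9|w|^3V$. This gives the first two inequalities. The last one follows from Lemma~\ref{lem:crit}, because the two parts of $dV$ are homogeneous of degrees $3$ and $2$.
\qed

\subsection{The case of a nontrivial fundamental group}

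Let
\[
  B_1=\{z\in\cZ \,|\, \ell(z)\leq1\}, \qquad E=\{z\in B_1 \,|\, \ell_+(z)=1\}.
\]
For a space mapping to $Z$, a tilde denotes the pullback of the universal covering $\tilde Z\to Z$. From now on homology has rational coefficients.

\begin{lemma}\label{lem:homology}
If $\pi_1(Z)\neq1$, then $H_2(\tilde B_1,\tilde E)\neq0$.
\end{lemma}
\textbf{Proof:} Radial rescaling of $w$ identifies $B_1$ with the product of $Z$ and the unit disc, and $E$ with $\{(x,w)\in Z\times S^1 \,|\, V\geq0\}$. Hence $H_1(\tilde B_1)=0$, and by the exact sequence of the pair it is enough to show that $H_1(\tilde E)\neq0$.

Let $E'$ and $E''$ be the parts of $E$ where $\arg w\in[\pi/4,\pi]$ and $\arg w\in[-\pi,\pi/4]$, respectively. On the upper half of $S^1$ we use the coordinate $m=w_1/w_2$. There
\begin{equation}
  (x,m)\in E \qquad\mbox{iff}\qquad h(x)\leq m^3-3m . \label{eq:inE}
\end{equation}
Since $V=-1$ for $\arg w=\pi$, the intersection $C=E'\cap E''$ is the disc $D_-\times\{m=1\}$. So the components of $\tilde C$ correspond to the elements of $\pi_1(Z)$.

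Fix $x_0\in D_-$ and a noncontractible loop in $Z$ based at $x_0$. Since $D_+$ is a disc, we can choose it in $\{h\leq2\}$. The polynomial $m^3-3m$ is at least $-2$ on $[-1,2]$ and equals $2$ at both ends. By (\ref{eq:inE}) the following loop lies in $E'$: move from $(x_0,1)$ to $(x_0,-1)$, follow the chosen loop at $m=-1$, and return to $(x_0,1)$. Using $m=2$ in place of $m=-1$ we get a loop in $E''$.

The lifts of these loops from one point of $\tilde C$ end at the same point, which lies in another component of $\tilde C$. Therefore the map
\[
  H_0(\tilde C)\to H_0(\tilde E')\oplus H_0(\tilde E'')
\]
is not injective. The sets $E',E''$ are compact and semialgebraic, so the Mayer--Vietoris sequence applies and gives $H_1(\tilde E)\neq0$.
\qed

\subsection{The case of the sphere}

\begin{lemma}\label{lem:cancel}
If $Z$ is diffeomorphic to $S^5$, then there is a smooth compactly supported $\psi:\R^8\to\R$ such that $V+\psi$ has no critical points on $\cZ$.
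\end{lemma}
\textbf{Proof:} Choose $b_0\in(0,2)$ such that $h|_Z$ has no critical points with $b_0\leq|h|\leq2$. The set $Z\cap\{|h|\leq b_0\}$ is the sphere with two open discs removed. By the disc theorem \cite{Pa} it is diffeomorphic to $S^4\times[-b_0,b_0]$. By the uniqueness of collars we may assume that the second coordinate equals $h$ near the boundary. Let $h_0$ be this coordinate, extended by $h$ to the rest of $Z$. Then $h_0$ has no critical values in $[-2,2]$.

Move the pair $(\alpha,\tilde h)$ along segments from $(-1,h_0)$ to $(1,h_0)$, and then to $(1,h)$. Lemma~\ref{lem:crit} applies on the first segment by the choice of $h_0$. It applies on the second one because $|\tilde h|\leq b_0$ on $\{|h|\leq b_0\}$ and $\tilde h=h$ elsewhere. We obtain a smooth family $V_t$, $t\in\R$, of cubic forms without critical points for $w\neq0$, such that $V_t=V_{-1,h_0}$ for $t\leq0$ and $V_t=V$ for $t\geq1$.

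For $\delta>0$ put $\hat V(x,w)=V_{\delta\log|w|}(x,w)$. This function equals $V_{-1,h_0}$ for $|w|\leq1$ and $V$ for large $|w|$. In coordinates $w=e^\rho v$, $|v|=1$, we have
\[
  e^{-3\rho}d\hat V=(3V_t+\delta\,\partial_tV_t)(x,v)\,d\rho+d_{(x,v)}V_t, \qquad t=\delta\rho .
\]
Without the term $\delta\,\partial_tV_t$ the right hand side is the differential of $V_t$ at $|w|=1$. It is bounded away from zero, uniformly in $t$. So for small $\delta$ the function $\hat V$ has no critical points with $w\neq0$.

For $|w|\leq1$ we have $\partial\hat V/\partial w_1=3|w|^2$. Take a smooth function of $w$ supported in $\{|w|<1\}$ and equal to $w_1$ for $|w|\leq1/2$. After adding a small positive multiple of it to $\hat V$, the derivative in $w_1$ is positive for all $|w|\leq1$. The resulting function has no critical points. It differs from $V$ by a compactly supported function on $\cZ$, which we extend to $\R^8$.
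\qed

\begin{lemma}\label{lem:trig}
If $Z$ is diffeomorphic to $S^5$, then there are $a_0>0$, $L\geq1$, $\nu_j\in\R^8$ and $\varphi_j\in\R$, such that
\[
  W(z)=V(z)+\frac{a_0}{L}\sum_{j=1}^L\sin(\nu_j\cdot z+\varphi_j)
\]
has no critical points on $\cZ$.
\end{lemma}
\textbf{Proof:} Take $\psi$ from Lemma~\ref{lem:cancel}. By Lemma~\ref{lem:ell} there is $R$ such that $|dV|\geq\sup|\nabla\psi|+1$ for $|w|\geq R$. Take a cube containing in its interior both $Z\times\{|w|\leq R\}$ and the support of $\psi$. Let $\psi_1$ be the periodic extension of $\psi$ from this cube. Then $|d(V+\psi_1)|$ is bounded away from zero on $\cZ$.

By Fej\'er's theorem we can replace $\psi_1$ by a trigonometric polynomial whose gradient is uniformly close to $\nabla\psi_1$. We drop its constant term and write the rest as a sum of shifted sines with positive amplitudes. The amplitudes may be taken rational, and then they become equal if we repeat terms.
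\qed

\section{Removing invariant sets with finitely many parameters}
\label{sec:remove}

We have no bound for the number $L$ in Lemma~\ref{lem:trig}. We will let a system of fixed size produce the $L$ terms one after another.

We introduce angles $\phi=(\beta,\gamma,\theta,\chi_1,\dots,\chi_8)\in\T^{11}$ and real parameters $a$, $b$, $\omega$, $A$, $e_1$, $e_2$, $\kappa$. We set
\begin{eqnarray*}
 G(z)&=&{\rm diag}\left(\Pi(x),\ (1+|w|^2)\,{\rm Id}\right), \qquad S=(\sin\chi_1,\dots,\sin\chi_8),\\
 Y&=&G(z)\left(\nabla V(z)+aS\cos\theta\right),\\
 \Omega&=&e_1+e_2(1-\cos\beta), \\
 \Omega_l&=&\omega^{l+2}(1+A\cos\gamma)\,\Omega, \qquad l=0,\dots,8,\\
 \Xi&=&\Omega_0+b\sum_{l=1}^8\left(z_l\Omega_l\cos\chi_l+Y_l\sin\chi_l\right).
\end{eqnarray*}
On $\cZ\times\T^{11}$ we consider the system
\begin{equation}
 z'=Y,\quad \beta'=\Omega,\quad \gamma'=\omega\Omega,\quad
 \theta'=\frac{\Xi}{1+\kappa|w|^2},\quad \chi_l'=\Omega_l\ \ (1\leq l\leq 8).
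 \label{eq:par}
\end{equation}
The parameter $\kappa$ will be needed only in Section~\ref{sec:field}. For $\kappa=0$ the substitution $\chi_0=\theta-bS\cdot z$ turns (\ref{eq:par}) into the control system
\begin{equation}
  z'=G(z)\left(\nabla V(z)+aS\cos(\chi_0+bS\cdot z)\right), \label{eq:control}
\end{equation}
whose control $\chi=(\chi_0,\dots,\chi_8)\in\T^9$ is generated by
\begin{equation}
  \beta'=\Omega,\qquad \gamma'=\omega\Omega,\qquad \chi_l'=\Omega_l\quad(0\leq l\leq8). \label{eq:gen}
\end{equation}

\subsection{The generator of controls}

The following lemma is an adaptation of an idea from \cite{Bo}.

\begin{lemma}\label{lem:gen}
Let $\bar\chi:[0,T]\to\T^9$ be a step function with $N$ steps of equal length and let $\delta>0$. There are $\omega,A,e_1,e_2$ such that every orbit of (\ref{eq:gen}) is dense in $\T^{11}$, and some solution satisfies $\int_0^T\dist(\chi(t),\bar\chi(t))\,dt<\delta$.
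\end{lemma}
\textbf{Proof:} The functions
\[
  \omega\mapsto\omega^{l+1}\sin(2\pi j\omega), \qquad 0\leq l\leq8,\quad 1\leq j\leq N,
\]
are analytic and linearly independent. So their values are linearly independent over $\mathbb{Q}$ for all but countably many $\omega$. We fix a transcendental $\omega$ with this property.

Let $e_1,e_2>0$, so that $\Omega>0$. In the coordinates $\beta$, $\gamma$, $\chi_l-A\omega^{l+1}\sin\gamma$ on $\T^{11}$ the vector field (\ref{eq:gen}) equals $\Omega\cdot(1,\omega,\dots,\omega^{10})$. Hence all orbits are dense. We use the solution with $\beta(0)=\pi$, where $\beta$ is lifted to $\R$, and
\begin{equation}
  \gamma=\omega\beta, \qquad \chi_l=\omega^{l+2}\beta+A\omega^{l+1}\sin(\omega\beta). \label{eq:chi}
\end{equation}
By Kronecker's theorem we can choose $A$ so that, for all $j=1,\dots,N$, the value of $\chi$ at $\beta=2\pi j$ is within $\delta/(2T)$ of the $j$-th value of $\bar\chi$.

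The angle $\beta$ increases by $2\pi$ in time $2\pi/\sqrt{e_1^2+2e_1e_2}$. For each $e_2>0$ we choose $e_1>0$ making this time equal to $T/N$. Then during the $j$-th step $\beta$ runs through $[2\pi j-\pi,2\pi j+\pi]$. For $0<\rho<\pi$ the time it spends at distance at least $\rho$ from $2\pi j$ is at most $2\pi/(e_2(1-\cos\rho))$. So on this step $\beta\to2\pi j$ in measure as $e_2\to\infty$. Formula (\ref{eq:chi}) does not contain $e_1,e_2$, therefore the assertion holds for large $e_2$.
\qed

\subsection{The choice of parameters}

\begin{lemma}\label{lem:kill}
If $Z$ is diffeomorphic to $S^5$, then there are parameters with $\kappa>0$ for which (\ref{eq:par}) has no compact invariant set in $\cZ\times\T^{11}$.
\end{lemma}
\textbf{Proof:} Take $W$ from Lemma~\ref{lem:trig}, fix $b>\max_j\|\nu_j\|$ and put $a=a_0b$.

\emph{An a priori bound.} As $|w|\to\infty$, the $x$-component of $Y-F_0$ is $O(1)$ and the $w$-component is $O(|w|^2)$, uniformly in $x\in Z$ and in the angles. Hence $d\ell_\pm(Y-F_0)=O(|w|^4)$. By Lemma~\ref{lem:ell} there is $R>0$ such that for $\ell>R$
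\[
  d\ell_+(Y)>0 \quad\mbox{if } V\geq0, \qquad d\ell_-(Y)<0 \quad\mbox{if } V\leq0 .
\]
Through a point with $\ell>R$ the function $\ell$ therefore increases either forward or backward in time. So it cannot attain there its maximum over an invariant set. Thus all compact invariant sets lie in $\cK\times\T^{11}$, where $\cK=\cZ\cap\{\ell\leq R\}$. This holds for all $\kappa\geq0$ and all $\omega,A,e_1,e_2$.

\emph{A control which empties $\cK$.} Choose $\chi^{(j)}\in\T^9$, $j=1,\dots,L$, with $\chi_0^{(j)}=\varphi_j$ and $bS(\chi^{(j)})=\nu_j$. The mean of the right hand sides of (\ref{eq:control}) over these $L$ values is $G\nabla W$. Since $dW(G\nabla W)>0$ on the compact set $\cK$, there is $T$ such that no solution of $z'=G\nabla W$ stays in $\cK$ on $[0,T]$.

Consider the control on $[0,T]$ which runs $i$ times through the list $\chi^{(1)},\dots,\chi^{(L)}$, with steps of equal length. Suppose that for every $i$ some solution of (\ref{eq:control}) with this control stays in $\cK$. These solutions are uniformly Lipschitz, and the increment during one run is $(T/i)\,G\nabla W+O(i^{-2})$. So a subsequence converges to a solution of $z'=G\nabla W$ staying in $\cK$, which is impossible.

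Hence there is a step function $\bar\chi$ for which no solution of (\ref{eq:control}) stays in $\cK$ on $[0,T]$. By the Arzel\`a--Ascoli theorem the same holds for all controls within some $L^1$ distance $\delta>0$ from $\bar\chi$. We take $\omega,A,e_1,e_2$ from Lemma~\ref{lem:gen}.

\emph{The case $\kappa=0$.} Suppose there is a compact invariant set. Its projection to $(\beta,\gamma,\chi)$ is closed and invariant for (\ref{eq:gen}), so it is the whole torus. Thus the set contains an orbit lying over the particular solution from Lemma~\ref{lem:gen}. Its $z$-component stays in $\cK$, contrary to the previous step.

\emph{Small $\kappa>0$.} If compact invariant sets existed for a sequence $\kappa\to0$, then a subsequence of their orbits would converge to a full orbit in $\cK\times\T^{11}$ for $\kappa=0$. Its closure would be a compact invariant set.
\qed

\section{The vector field}
\label{sec:field}

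Nothing in this section depends on whether $M$ halts.

\subsection{Making the parameters small}

The parameters in Lemma~\ref{lem:kill} may be enormous. We make them small using the homogeneity of $V$.

Put $k=1/\kappa$ and $\mu=(a,b,\omega,A,e_1,e_2,k)\in\R^7$. Let $P_\mu$ be the vector field (\ref{eq:par}) multiplied by $k+|w|^2$. Its $\theta$-component is $k\Xi$. So $P_\mu$ is a polynomial with rational coefficients in $z$, $\mu$ and the sines and cosines of the angles. Let
\[
  F=|w|^2F_0=\left(|w|^2\Pi\nabla_xV,\ |w|^4\nabla_wV\right).
\]
Its components $F_x$ and $F_w$ are homogeneous in $w$ of degrees $5$ and $6$. From the formulas for $Y$ and $\Xi$ we see that all components of $P_\mu-(F,0)$ have degree at most $4$ in $w$.

For $r>0$ let $P_{\mu,r}$ be the field whose solutions are $(x,rw,\phi)(r^5t)$, where $(x,w,\phi)(t)$ is a solution for $P_\mu$. In passing from $P_\mu$ to $P_{\mu,r}$, a term of degree $j$ in $w$ is multiplied by $r^{6-j}$ in the $w$-component and by $r^{5-j}$ in the other ones. Hence
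\[
  P_{\mu,r}=(F,0)+r\,\mathcal{R}(z,\phi,\mu,r),
\]
where $\mathcal{R}$ is polynomial in $r$ as well. Let $n_\mu$ be its degree in $\mu$. For $p=(p_0,\dots,p_7)$ we substitute
\[
  \mu=(p_1,\dots,p_7)/p_0, \qquad r=p_0^{\,n_\mu+1}.
\]
Then $r\mathcal{R}$ becomes an expression $\cE(z,\phi,p)$ which is polynomial in $p$ and divisible by $p_0$. Thus $\cE(z,\phi,0)=0$ and
\begin{equation}
  (F,0)+\cE(\cdot,\cdot,\delta(1,\mu))=P_{\mu,r}, \qquad\mbox{for } \delta>0,\ r=\delta^{n_\mu+1}. \label{eq:scaling}
\end{equation}

We denote the components of $\cE$ by $\cE_x,\cE_w,\cE_1,\dots,\cE_{11}$. In them we replace each pair $(\cos\phi_j,\sin\phi_j)$ by a variable $\xi_j\in\R^2$. Observe that $F_x+\cE_x$ is $\Pi(x)$ applied to a polynomial vector, so it is everywhere orthogonal to $\nabla Q$.

\subsection{The horseshoe}

For $\sigma\in\{-1,1\}^{\mathbb{N}}$ put $\sigma(t)=\sigma_j$ on $[2\pi j,2\pi j+2\pi)$. For $\tau\geq0$ define
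\[
 u_\sigma(\tau)=\int_\tau^\infty e^{\tau-t}(\sin t)^-\sigma(t)\,dt, \qquad
 s_\sigma(\tau)=\int_0^\tau e^{t-\tau}(\sin t)^+\sigma(t)\,dt .
\]
These are $C^1$ functions bounded by $1$, with derivatives bounded by $2$. For some absolute constants $c_1,c_2>0$ we have
\begin{eqnarray*}
 u_\sigma(\tau)&=&c_1e^{\tau-2\pi j}\sum_{i\geq0}e^{-2\pi i}\sigma_{j+i}, \qquad \tau-2\pi j\in[0,\pi],\\
 s_\sigma(\tau)&=&c_2e^{2\pi j-\tau}\sum_{i=0}^je^{-2\pi i}\sigma_{j-i}, \qquad \tau-2\pi j\in[\pi,2\pi].
\end{eqnarray*}
In both sums the first term dominates. Hence there is an absolute rational constant $\varrho\in(0,1)$ such that
\begin{equation}
  \sigma_ju_\sigma(\tau)\geq2\varrho, \qquad\mbox{respectively}\qquad \sigma_js_\sigma(\tau)\geq2\varrho \label{eq:signs}
\end{equation}
on these intervals. Let ${\rm sg}(v)=\max(-1,\min(1,v/\varrho))$ and
\[
  H_*(\tau,u,s)=\left(u-(\sin\tau)^-\,{\rm sg}(s),\ -s+(\sin\tau)^+\,{\rm sg}(u)\right).
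\]
We write $\bar u=u-u_\sigma(\tau)$ and $\bar s=s-s_\sigma(\tau)$. From (\ref{eq:signs}) it follows that
\begin{equation}
  H_*(\tau,u,s)-(u_\sigma'(\tau),s_\sigma'(\tau))=(\bar u,-\bar s), \qquad\mbox{if } |\bar u|,|\bar s|\leq\varrho. \label{eq:saddle}
\end{equation}
Once and for all we fix a polynomial map $H:\R^4\to\R^2$ with rational coefficients, such that
\begin{equation}
  \|H(\xi,u,s)-H_*(\arg\xi,u,s)\|\leq\varrho/4 \quad\mbox{for } \tfrac12\leq|\xi|\leq2,\ |u|,|s|\leq2. \label{eq:H}
\end{equation}

\subsection{The equations}

Let $q_j=|\xi_j|^2-1$ for $j=0,\dots,11$, and let $\cE_0=1$. We define the vector field $g$ by
\begin{equation}
\begin{aligned}
 x'&=F_x+\cE_x+\lambda\nabla Q(x), &\qquad \lambda'&=Q(x),\\
 w'&=F_w+\cE_w, & p'&=-p,\\
 \xi_j'&=\cE_j\,\xi_j^\perp+\lambda_j\xi_j, & \lambda_j'&=q_j \qquad(j=0,\dots,11),\\
 (u,s)'&=H(\xi_0,u,s).
\end{aligned}
\label{eq:g}
\end{equation}
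The number of variables is $6+1+2+8+36+2=55$. The field $g$ is polynomial with rational coefficients, and it can be computed from $M$. Along its solutions
\begin{equation}
  Q'=\lambda|\nabla Q|^2, \qquad q_j'=2\lambda_j|\xi_j|^2 . \label{eq:normal}
\end{equation}
We will take $f_M=\Lambda g$, where the positive integer $\Lambda$ is computed in Section~\ref{subsec:block}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{The machine halts}

By (Z2) we can take the parameters $\mu$ from Lemma~\ref{lem:kill}. Let $c\in\R^{55}$ have the $p$-component $(1,\mu)$ and all other components zero. After rescaling time it is enough to show that $X'=g(X)+\delta c$ has no bounded solution for any $\delta>0$.

Suppose it has one. Its limit set is compact and invariant, and $p=\delta(1,\mu)$ on it. By (\ref{eq:normal})
\[
  (\lambda Q)'=Q^2+\lambda^2|\nabla Q|^2, \qquad (\lambda_jq_j)'=q_j^2+2\lambda_j^2|\xi_j|^2 .
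\]
The functions $\lambda Q$ and $\lambda_jq_j$ are monotone along solutions, so they are constant on the limit set. Using (Z1) we see that on this set $x\in Z$, $|\xi_j|=1$ and $\lambda=\lambda_j=0$.

By (\ref{eq:scaling}) the limit set projects onto a compact invariant set of $P_{\mu,r}$ in $\cZ\times\T^{11}$. Up to the scaling of $w$, this field has the same orbits as (\ref{eq:par}). This contradicts Lemma~\ref{lem:kill} and proves (b).

\subsection{Isolating blocks}
\label{subsec:block}

Here $M$ is arbitrary. Let $0<\eta\leq1/2$. We require that the nearest point projection $\pr$ onto $Z$ is well defined and $C^1$ on $\{\dist(x,Z)^2<\eta\}$, that $\nabla Q\neq0$ there, and that $(\pr,Q)$ is a homeomorphism of
\[
  U=\{x \,|\, \dist(x,Z)^2<\eta,\ |Q(x)|\leq\eta\}
\]
onto $Z\times[-\eta,\eta]$. By (Z1) this holds for all small $\eta$.

Fix $\sigma$. We consider pairs $(X,\tau)$, where $x\in U$ and $\tau\geq0$ is an argument of $\xi_0$. Along solutions $\tau$ is continued continuously. Let $B_\sigma$ be the set of pairs satisfying the \emph{exit inequalities}
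\begin{equation}
 \pm(Q+\lambda)\leq\eta,\quad \pm(q_j+\lambda_j)\leq\eta,\quad \ell_+(\pr\, x,w)\leq1,\quad \pm\bar u\leq\varrho \label{eq:exit}
\end{equation}
and the \emph{entrance inequalities}
\begin{equation}
\begin{gathered}
 \pm(Q-\lambda)\leq\eta,\quad \pm(q_j-\lambda_j)\leq\eta,\quad \ell_-(\pr\, x,w)\leq1,\\
 \pm\bar s\leq\varrho,\quad \pm p_i\leq\eta,
\end{gathered}
\label{eq:entr}
\end{equation}
for all $i,j$ and both signs. Let $K\subset\R^{55}$ be given by the same conditions, with those on $\bar u,\bar s$ replaced by $|u|,|s|\leq2$. The set $K$ is compact, does not depend on $\sigma$, and contains $X$ whenever $(X,\tau)\in B_\sigma$.

\begin{lemma}\label{lem:block}
Given $M$, one can compute rational $\eta,\epsilon>0$ such that the following holds for all $\sigma$ and all velocities $X'\in g(X)+[-\epsilon,\epsilon]^{55}$. On $K$ we have $1/2\leq\tau'\leq2$. If an inequality from (\ref{eq:exit}) is an equality at a point of $B_\sigma$, then the derivative of its left hand side is positive there. For the inequalities from (\ref{eq:entr}) it is negative.
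\end{lemma}
\textbf{Proof:} Let $\epsilon\leq\varrho/28$. On $K$ we have $1/2\leq|\xi_0|\leq2$, so $|\tau'-1|\leq3\epsilon$. By (\ref{eq:saddle}) and (\ref{eq:H}), on $B_\sigma$
\[
  |\bar u'-\bar u|,\ |\bar s'+\bar s|\ \leq\ \varrho/4+\epsilon+6\epsilon\ \leq\ \varrho/2 .
\]
This settles the inequalities for $\bar u$ and $\bar s$.

The other inequalities do not involve $\sigma$, and we check them on $K$, first for $X'=g(X)$. If $Q+\lambda=\eta$, then $Q,\lambda\geq0$ and $(Q+\lambda)'=\lambda|\nabla Q|^2+Q>0$. If $Q-\lambda=\eta$, then $Q\geq0\geq\lambda$ and $(Q-\lambda)'=\lambda|\nabla Q|^2-Q<0$. The opposite signs and the pairs $(q_j,\lambda_j)$ are treated in the same way. For $p$ we have $p'=-p$.

At points with $x\in Z$, $\lambda=0$ and $p=0$ we have $z'=|w|^2F_0$. Observe that on $B_1$ the equality $\ell_\pm=1$ implies $\pm V\geq0$ and $w\neq0$. So at such points Lemma~\ref{lem:ell} gives the required signs for $\ell_\pm$. By compactness they persist when $\eta$ is small. With $\eta$ fixed, all these strict inequalities persist for small $\epsilon$.

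The conditions checked in the last two paragraphs, as well as our requirements on $\pr$ and $U$, are first order sentences about real numbers. Hence suitable $\eta$ and $\epsilon$ can be found by a search.
\qed

We let $\Lambda\geq1/\epsilon$ be an integer which clears the denominators of $g$, and we set $f_M=\Lambda g$. After rescaling time, a perturbation of $f_M$ of size $1$ becomes a perturbation of $g$ of size $\epsilon$.

\subsection{The machine does not halt}

We have to show that $g$ is $\epsilon$-robustly chaotic. Let
\[
  \Theta=\{X \,|\, \xi_0\in(0,\infty)\times\{0\}\}, \qquad K_{\pm1}=K\cap\Theta\cap\{\pm u\geq\varrho\}.
\]
Transversality follows from $\tau'\geq1/2$. Fix $\sigma$ and a perturbation of size $\epsilon$. It is enough to find a trajectory which starts at $\tau=0$ and stays in $B_\sigma$ for all $t\geq0$. Indeed, it meets $\Theta$ exactly when $\tau=2\pi j$, its return times lie in $[\pi,4\pi]$, and $\sigma_ju\geq\varrho$ at the $j$-th intersection by (\ref{eq:signs}).

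On $B_\sigma$ we use the coordinates $\tau$, $(\pr\,x,w)$, $Q\pm\lambda$, $q_j\pm\lambda_j$, $\bar u$, $\bar s$, $p$ and $\arg\xi_1,\dots,\arg\xi_{11}$. They identify $B_\sigma$ with $[0,\infty)\times B$. The \emph{exit set}, where some inequality in (\ref{eq:exit}) is an equality, is identified with $[0,\infty)\times B^-$. Here
\[
  (B,B^-)\cong(B_1,E)\times(I^{14},\partial I^{14})\times I^{22}\times\T^{11}.
\]
By (Z2), Lemma~\ref{lem:homology} and the K\"unneth formula,
\begin{equation}
  H_{16}(\tilde B,\tilde B^-)\neq0. \label{eq:index}
\end{equation}

Now we apply the Wa\.zewski argument. The inequalities in Lemma~\ref{lem:block} are strict, so they hold near the points in question, for all admissible velocities. Therefore a trajectory remains in $B_\sigma$ until it reaches the exit set, and then it leaves $B_\sigma$ immediately.

Suppose that every trajectory starting in $\{0\}\times B$ reaches the exit set, and let $t_*(X_0)$ be the first time it does. The function $t_*$ is lower semicontinuous, because the exit set is closed. It is upper semicontinuous, because the trajectory lies outside $B_\sigma$ just after $t_*$, and then so do the nearby trajectories. Moreover $t_*=0$ on $B^-$.

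Assign to $(X_0,t)\in B\times[0,1]$ the $B$-coordinates of the trajectory of $X_0$ at time $t\cdot t_*(X_0)$. This is a strong deformation retraction of $B$ onto $B^-$. It lifts to a deformation retraction of $\tilde B$ onto $\tilde B^-$, which contradicts (\ref{eq:index}).

Hence some trajectory never reaches the exit set. It stays in the compact set $K$, so it is defined for all $t\geq0$. This proves (a).
\qed

\section{Some consequences, discussion}

\subsection{Proof of Theorem~\ref{thm:godel}}

Let $M$ be the machine which searches for a contradiction in $\mathsf{T}$, and let $f=f_M$. Since $\mathsf{T}$ is consistent, $M$ does not halt. So $f$ is $1$-robustly chaotic, and in particular (i) and (ii) are true.

We claim that if $M$ halts, then (i) and (ii) are both false. For (i) this is Theorem~\ref{thm:main}(b). For (ii), take $c$ from that theorem and $\delta>0$ with $\|\delta c\|\leq1/2$. Let $y$ be the forcing term in (\ref{eq:forced}). The numbers $\sqrt{n_i}$ are linearly independent over $\mathbb{Q}$, so by Kronecker's theorem $y(t_j)\to\delta c$ for some $t_j\to\infty$. Since $y'(t)\to0$, we have $y(t_j+t)\to\delta c$ uniformly on compact intervals. If $X$ were a bounded solution of (\ref{eq:forced}), then a subsequence of $X(t_j+\cdot)$ would converge to a bounded solution of $X'=f(X)+\delta c$. This is impossible.

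The proof of the claim can be carried out in ZFC, which also verifies the finite computation of $f$ from $M$. So if $\mathsf{T}$ proved (i) or (ii), it would prove that $M$ does not halt, that is, it would prove its own consistency. This contradicts G\"odel's second incompleteness theorem.
\qed

\subsection{Algorithms}

\begin{cor}
There is no algorithm on polynomial vector fields on $\R^{55}$ with integer coefficients which terminates on every $1$-robustly chaotic field and terminates only on fields with property (B).
\end{cor}
\textbf{Proof:} By Theorem~\ref{thm:main} it would terminate on $f_M$ exactly when $M$ does not halt. The set of such machines is not recursively enumerable.
\qed

In particular, no refinement of the algorithm from \cite{KZ}, combined with any verifiable topological criterion, detects all robust chaos in this dimension. The same holds in every higher dimension, as one sees by adding equations $v'=-v$ to (\ref{eq:g}) and treating them like those for $p$.

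Two questions remain open. We do not know the smallest dimension in which Theorem~\ref{thm:main} holds. We also do not know whether one can take $c=0$ in part (b), which would give an autonomous equation with integer coefficients in place of (\ref{eq:forced}).

\begin{thebibliography}{VKF}

\bibitem[AB]{AB} E. Asarin, A. Bouajjani, Perturbed Turing machines and hybrid systems, Proc. 16th IEEE Symposium on Logic in Computer Science (2001), 269--278.

\bibitem[BPR]{BPR} S. Basu, R. Pollack, M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem[Bl]{Bl} M. Blanc, PSPACE-completeness of the reachability relation of robust dynamical systems, arXiv:2610.26206.

\bibitem[Bo]{Bo} M. Boshernitzan, Universal formulae and universal differential equations, Ann. of Math. 124 (1986), 273--291.

\bibitem[CZ]{CZ} M. Capi\'nski, P. Zgliczy\'nski, Covering relations and non-autonomous perturbations of ODEs, Discrete Contin. Dyn. Syst. 14 (2006), 281--293.

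\bibitem[CL]{CL} A. V. Chernavsky, V. P. Leksine, Unrecognizability of manifolds, Ann. Pure Appl. Logic 141 (2006), 325--335.

\bibitem[Co]{Co} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, CBMS 38, Amer. Math. Soc., 1978.

\bibitem[CD]{CD} N. C. A. da Costa, F. A. Doria, Undecidability and incompleteness in classical mechanics, Internat. J. Theoret. Phys. 30 (1991), 1041--1073.

\bibitem[FK]{FK} P. Franek, M. Kr\v{c}\'al, Robust satisfiability of systems of equations, J. ACM 62 (2015), Art. 26.

\bibitem[FRZ]{FRZ} P. Franek, S. Ratschan, P. Zgliczy\'nski, Quasi-decidability of a fragment of the first-order theory of real numbers, J. Automat. Reason. 57 (2016), 157--185.

\bibitem[GZ]{GZ} D. S. Gra\c{c}a, N. Zhong, Robust non-computability of dynamical systems and computability of robust dynamical systems, arXiv:2305.14448.

\bibitem[KZ]{KZ} T. Kapela, P. Zgliczy\'nski, A Lohner-type algorithm for control systems and ordinary differential inclusions, arXiv:0712.0910.

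\bibitem[Ke]{Ke} M. Kervaire, Smooth homology spheres and their fundamental groups, Trans. Amer. Math. Soc. 144 (1969), 67--72.

\bibitem[Ko]{Ko} M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.

\bibitem[Mi]{Mi} J. Milnor, \emph{Lectures on the h-Cobordism Theorem}, Princeton Univ. Press, 1965.

\bibitem[Mo]{Mo} C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990), 2354--2357.

\bibitem[Na]{Na} A. Nabutovsky, Einstein structures: existence versus uniqueness, Geom. Funct. Anal. 5 (1995), 76--91.

\bibitem[Pa]{Pa} R. Palais, Extending diffeomorphisms, Proc. Amer. Math. Soc. 11 (1960), 274--277.

\bibitem[PQ]{PQ} A. Platzer, L. Qian, Differential equation inductive robustness axiomatization, arXiv:2606.18685.

\bibitem[Ra]{Ra} S. Ratschan, Converse theorems for safety and barrier certificates, arXiv:1701.03948.

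\bibitem[VKF]{VKF} I. A. Volodin, V. E. Kuznetsov, A. T. Fomenko, The problem of discriminating algorithmically the standard three-dimensional sphere, Russian Math. Surveys 29:5 (1974), 71--172 (with a section by S. P. Novikov).

\bibitem[Wa]{Wa} T. Wa\.zewski, Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires, Ann. Soc. Polon. Math. 20 (1947), 279--313.

\bibitem[WZ]{WZ} K. W\'ojcik, P. Zgliczy\'nski, Topological horseshoes and delay differential equations, Discrete Contin. Dyn. Syst. 12 (2005), 827--852.

\bibitem[Z]{Z} P. Zgliczy\'nski, Rigorous numerics for dissipative partial differential equations II. Periodic orbit for the Kuramoto--Sivashinsky PDE -- a computer-assisted proof, Found. Comput. Math. 4 (2004), 157--185.

\end{thebibliography}

\end{document}
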